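# The Sample Complexity of Geometric Inductive Biases: What Pooled Networks Learn Under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the *average geometry* of a convolutional network, the covariance of its input gradient at initialization, determines how many samples it needs to learn a direction. We study wide networks with a deep ReLU backbone of fixed receptive field, one linear pooling stage, and a fully connected head. All layers are trained to a global minimum of the square loss with weight decay. Inputs are standard Gaussian in $\mathbb R^D$, and bounded labels depend arbitrarily on a fixed number of directions.

Normalize the geometry to unit trace, and suppose that pooling weighs all positions comparably. With $n\le D$ samples, a tuned network attains the Bayes risk of an observer who sees only the eigenvectors with eigenvalue above $1/n$, and no choice of weight decay does better. Both statements hold up to logarithmic factors in the threshold. In this range, a direction with eigenvalue $\lambda$ therefore costs $\widetilde\Theta(1/\lambda)$ samples, whatever the shape of the decision boundary.

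For coarse pooling and directions spread over the pixels, we extend this law to $n=D^{1+\varepsilon}$, with the geometry of the linearized network. As a consequence, concentric circles on a random plane leave such a network no better than a constant predictor after $D^{1+\varepsilon}$ samples, while an MLP learns them from $\widetilde O(D)$.

## 1 Introduction

Architectures differ in the tasks they find easy, and one would like to predict this before training. Movahedi et al. (2025) proposed to do so with one matrix, the average geometry $\mathbf G_{\mathcal F}=\mathbb E[\nabla_xf_\theta\nabla_xf_\theta^\top]$ at initialization. Their starting point was an experiment with two concentric circles hidden in a plane of $\mathbb R^D$. An MLP learns the circles on every plane, but a ResNet does so only on planes aligned with $\mathbf G_{\mathcal F}$. Their *geometric invariance hypothesis* (GIH) states that training changes the geometry of a network only within the top eigenspace of this matrix.

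The hypothesis does not say where the top eigenspace ends, or whether a task inside it is always learned. It is also unclear why a matrix computed at random weights should matter once every layer has learned features. We therefore ask:

> *How many samples does a network need to learn a given direction, and can this number be read off its geometry at initialization?*

We answer this for the pooled convolutional networks of Section 2, trained to optimality with weight decay on Gaussian inputs. The answer comes from comparing two costs. Using a direction of normalized eigenvalue $\lambda$ requires the layers to amplify their input by about $\lambda^{-1/2}$. Memorizing $n$ labels requires an amplification of about $\sqrt n$. Weight decay selects the cheaper option, so the top eigenspace ends at $\lambda\approx1/n$. The weights are not assumed to stay bounded or close to initialization.

**Related Works.** Ortiz-Jiménez et al. (2020) observed that the eigenvectors of the gradient covariance rank linear tasks by difficulty, and analyzed linear models of pooling. Ortiz-Jiménez et al. (2021) connected these directions to the tangent kernel. Movahedi et al. (2025) computed the initial evolution of the geometry for two shallow models and supported GIH by experiments. Floros et al. (2026) proposed an analogue for diffusion models.

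For convolutional *kernels*, the effect of pooling on sample complexity is known (Misiakiewicz & Mei, 2022; Bietti, 2022). For two-layer fully connected networks, adaptation to low-dimensional tasks was studied by Bach (2017) and Ghorbani et al. (2020). The closest upper bound is due to Mousavi-Hosseini et al. (2025). They learn a task on a subspace $U$ with $\widetilde O(\operatorname{tr}\Sigma/\|\Sigma^{1/2}U\|_F^2)$ samples, where $\Sigma$ is the data covariance. In our setting the anisotropy comes from a trainable nonlinear architecture, and we also prove the matching lower bound. Known separations such as those of Li et al. (2021) and Waber et al. (2026) favor weight sharing, whereas ours favors the MLP.

Comparing the cost of memorization with the cost of approximation was used for parities by Ardeshir et al. (2023). Bubeck et al. (2020) approximately memorize well-spread spherical data with total weight $\widetilde O(\sqrt n)$. We need this rate for pooled features with an arbitrary spectrum, including those of global average pooling.

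**Contributions.** Under the assumptions of Section 2:

- We determine the average geometry at initialization up to constant factors, uniformly in the widths (Theorem 3.1).
- We prove a form of GIH at the end of training, together with upper and lower bounds on the test risk of every low-dimensional task. For balanced pooling and $n\le D$, they match up to logarithmic factors in $n$ (Theorem 4.1).
- For coarse pooling and spread-out directions, we extend the law past $n=D$ and separate pooled networks from MLPs (Theorem 5.1). Without such conditions, the direction alone no longer determines learnability in that range (Proposition 5.4).

Proofs are in App. A.1–A.5, and limitations in App. A.6.

## 2 Pooled Networks and Their Geometry

### 2.1 Notations

We write $\sigma(t)=\max(t,0)$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random quantity. For a vector-valued map, $\nabla$ is the Jacobian.

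All limits are as $D\to\infty$. Constants $c_0,C>0$ may change between occurrences. They depend only on the quantities declared fixed below, and never on the sample size, the widths, the pooling matrix or the orientation of the task. We write $X\lesssim Y$ for $X\le Y\log^CD$. For matrices, $X\asymp Y$ means $c_0Y\preceq X\preceq CY$. "With high probability" means with probability $1-o(1)$.

### 2.2 Definitions

> **Definition 2.1 (Pooled network).** The network $f_\theta:\mathbb R^D\to\mathbb R$ has four parts.
>
> **Patches.** For $j\in[N]$, let $M_jx=(x_{\pi_1(j)},\dots,x_{\pi_r(j)})$. Each $\pi_i:[N]\to[D]$ is injective, and the $r$ pixels of a patch are distinct.
>
> **Backbone.** One network $\phi:\mathbb R^r\to\mathbb R^c$ with $a\ge1$ layers and $c$ channels is applied to every patch. Layer $\ell$ has a finite set of sites $\Omega_\ell$, where $\Omega_0=[r]$ and $\Omega_a$ is a single site. It has taps $e_{\ell,s}:\Omega_\ell\to\Omega_{\ell-1}$ and computes
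> $$h_i^\ell=\sigma\Big(\sum_sW_{\ell,s}h^{\ell-1}_{e_{\ell,s}(i)}+b_\ell\Big)+\text{skip}.$$
> The skip term is absent, or is a copy of a fixed site of an earlier hidden layer. At each site, different taps read different sites. Every pixel of the patch is reached from the output by a chain of taps.
>
> **Pooling.** A fixed matrix $P\in\mathbb R^{K\times N}$, scaled so that $|P|=1$, gives $z_k(x)=\sum_jP_{kj}\phi(M_jx)$.
>
> **Head.** A fully connected ReLU network with biases and $L-a\ge2$ weight layers maps $z(x)$ to $f_\theta(x)$.

This includes strided convolutions in any spatial dimension, with cyclic or no padding. We fix the sites, the taps, the skips and the total depth $L$. We put
$$\beta=\max_j|Pe_j|^2,$$
and call the pooling *balanced* if $\beta=O(1/D)$. Global, block and moving averages over a convolutional feature map are balanced.

> **Definition 2.2 (Average geometry).** Initialize with zero biases and independent centered Gaussian weights, identically distributed within each layer. In the backbone, the variances are fixed multiples of $1/c$. For $x\sim\mathcal N(0,I_D)$, set
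> $$\mathbf G_{\mathcal F}=\mathbb E_{\theta,x}\big[\nabla_xf_\theta\nabla_xf_\theta^\top\big],\qquad \mathbf G=\mathbf G_{\mathcal F}/\operatorname{tr}\mathbf G_{\mathcal F}.$$

The variance of the first layer only rescales $\mathbf G_{\mathcal F}$, so the usual fan-in initialization is covered.

**Tasks.** Let $x\sim\mathcal N(0,I_D)$, and let $U\in\mathbb R^{D\times d}$ have orthonormal columns $u_1,\dots,u_d$. The label $y\in[-1,1]$ depends on $x$ only through $U^\top x$. The number $d$ and the conditional law of $y$ given $U^\top x$ are fixed but arbitrary, and we write $\mathbb E[y\mid x]=g(U^\top x)$. Our running example is the *circles task*
$$y=\operatorname{sgn}\big((u_1^\top x)^2+(u_2^\top x)^2-2\log2\big).$$

> **Definition 2.3 (Visible risk).** For a positive semidefinite matrix $\mathbf X$, let $\Pi_{\mathbf X}(\kappa)$ project onto its eigenvectors with eigenvalue at least $\kappa$. The visible risk at level $\kappa$ is
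> $$R_{\mathbf X}(\kappa)=\mathbb E\big(y-\mathbb E[y\mid\Pi_{\mathbf X}(\kappa)x]\big)^2.$$

**Training.** Let $|\theta|$ be the norm of all weights; biases are not penalized. Given $n$ independent samples, we say that $\hat\theta$ is *trained with weight decay* $\eta>0$ if it minimizes
$$\frac1n\sum_{\mu=1}^n\big(f_\theta(x_\mu)-y_\mu\big)^2+\eta|\theta|^2$$
up to an additive error $\eta$. The test risk is $R(\theta)=\mathbb E(y-\bar f_\theta(x))^2$, where $\bar f_\theta$ is $f_\theta$ clipped to $[-1,1]$.

**Standing assumptions.** For a fixed $\gamma\in(0,1/2]$, we assume $\beta\le D^{-\gamma}$ and $\log^3D\le n\le D^{1/\gamma}$. The backbone has at least $\log^3D$ channels, and the hidden layers of the head have width at least $n$. There is no upper bound on any width.

## 3 The Average Geometry at Initialization

Two matrices, which depend only on the patches and the pooling, describe the geometry. Let $A$ be the linear map with $(Ax)_k=\sum_jP_{kj}M_jx\in\mathbb R^r$, and put
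$$\mathbf H=A^\top A,\qquad \mathbf B=\sum_j|Pe_j|^2M_j^\top M_j.$$
Both have trace $r$, by the injectivity of the $\pi_i$. The matrix $\mathbf B$ is diagonal, and $\mathbf B\preceq r\beta I$.

**Theorem 3.1.** *For every pooled network, $\mathbf G\asymp\mathbf H+\mathbf B$. If all activations are replaced by the identity, the normalized average geometry is instead $\asymp\mathbf H$.* The proof is in App. A.2.

The term $\mathbf H$ measures how much of a direction survives pooling. The term $\mathbf B$ is a floor caused by the ReLU gates, which vary between patches and so prevent exact cancellation. A GELU network probed at $x=0$ has the gradient of a linear network, so it measures $\mathbf H$. This is close to the probe used in the experiments of Movahedi et al. (2025), and the distinction will matter in Section 5.

## 4 Geometric Invariance at the End of Training

### 4.1 The average geometry and the generalization gap

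The next theorem is our main result. Its upper bound uses the weight decay
$$\eta_n=(\log^2D/n)^{1/L},$$
which does not depend on the task.

> **Theorem 4.1.** *Under the standing assumptions, there is a constant $C$ such that the following hold with high probability.*
>
> **(i) Invariance.** *For all $\eta>0$, every network trained with weight decay $\eta$ satisfies*
> $$\mathbb E_x\big[\nabla_xf_{\hat\theta}\nabla_xf_{\hat\theta}^\top\big]\preceq n\log^CD\cdot\mathbf G.$$
>
> **(ii) Lower bound.** *Put $\kappa_-=1/(n\log^{C+1}D)$. For all $\eta>0$, every such network satisfies*
> $$R(\hat\theta)=R_{\mathbf G}(\kappa_-)+\big\|\bar f_{\hat\theta}-\mathbb E[y\mid\Pi_{\mathbf G}(\kappa_-)x]\big\|_2^2+o(1).$$
>
> **(iii) Upper bound.** *Put $\kappa_+=(1/n+\beta)\log^3D$. Every network trained with weight decay $\eta_n$ satisfies*
> $$R(\hat\theta)\le R_{\mathbf G}(\kappa_+)+o(1)\qquad\text{and}\qquad R(\hat\theta)\le R_{\mathbf H}(\log^3D/n)+o(1).$$

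For $n=O(1/\beta)$, both $\kappa_-$ and $\kappa_+$ equal $1/n$ up to logarithmic factors. In this range the learning curve of every task is its visible risk at level about $1/n$.

We outline the argument, which is given in full in App. A.3. For any $P$ allowed by our assumptions, we build a network that interpolates the sample with $|\theta|^L\lesssim\sqrt n$. A trained network cannot have a much larger norm. Its mean squared derivative along $u$ is at most $C|\theta|^{2L}u^\top(\mathbf H+\mathbf B)u$ when $|\theta|\ge1$, and Theorem 3.1 turns this into (i). The Gaussian Poincaré inequality then gives (ii). For (iii), the visible part of the task can be approximated with $|\theta|^L=O(\kappa_+^{-1/2})$, and networks of this norm generalize at every width.

**Corollary 4.2.** *Let the task lie in the span of eigenvectors of $\mathbf G$ with eigenvalues in $[\lambda,2\lambda]$, where $\lambda\ge2\beta\log^3D$. With high probability:*

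- *If $n<1/(2\lambda\log^{C+1}D)$, then $R(\hat\theta)\ge\operatorname{Var}(y)-o(1)$ for every weight decay.*
- *If $n\ge2\log^3D/\lambda$, then weight decay $\eta_n$ attains the Bayes risk up to $o(1)$.*

Indeed, $\Pi_{\mathbf G}(\kappa_-)U=0$ in the first case and $\Pi_{\mathbf G}(\kappa_+)U=U$ in the second. The eigenvalues thus give the sample complexity of each direction, in addition to the ranking observed by Ortiz-Jiménez et al. (2020).

### 4.2 Geometry and the simplicity bias

The threshold in Corollary 4.2 does not depend on the shape of the decision boundary. Geometry can therefore override the preference for simple features described by Shah et al. (2020).

**Corollary 4.3.** *Let $y=\frac12y_\circ+\frac12\operatorname{sgn}(u_3^\top x)$, where $y_\circ$ is the circles label on $u_1,u_2$. Suppose that $u_1,u_2$ are eigenvectors of $\mathbf G$ with eigenvalues at least $\kappa_+$, and that $u_3$ is an eigenvector with eigenvalue below $\kappa_-$. With weight decay $\eta_n$, we have $\|\bar f_{\hat\theta}-\frac12y_\circ\|_2\to0$ in probability.*

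At both levels the conditional mean of $y$ is $\frac12y_\circ$, so the claim follows by comparing (ii) with (iii). The network learns the circles and ignores the linear feature, in line with the synthetic experiments of Movahedi et al. (2025).

## 5 What Happens When Samples Outnumber Dimensions

For the usual averaging layers, $\mathbf B\asymp I/D$, so Theorem 4.1(ii) is uninformative once $n\ge D$. Yet the failure of a pooled network on a task that an MLP solves belongs to this range. We show that for coarse pooling the floor $\mathbf B$ does not help to learn spread-out directions.

Let $s_i(P)$ be the singular values of $P$ in decreasing order. We call the pooling *coarse* if it is balanced and
$$\sum_{i>D^{1/4}}s_i(P)^2\le D^{-\gamma}.$$
This allows $P$ to be invertible. Put $\varepsilon=\frac12\min\{\gamma,1/(72r)\}$.

> **Theorem 5.1.** *Assume coarse pooling and $n\le D^{1+\varepsilon}$. There is a constant $C$ with the following property. Suppose that each $u_i$ is within distance $o(1)$ of a vector $v_i$ with*
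> $$\max_t|(v_i)_t|\le\frac{\log D}{\sqrt D},\qquad v_i^\top\mathbf Hv_i\le\frac1{n\log^CD}.$$
> *Then, with high probability, $R(\hat\theta)\ge\operatorname{Var}(y)-o(1)$ for every weight decay and every trained network.*

A derivative bound along $v_i$ cannot give this, because the floor allows that derivative to be large. Instead, we bend $v_i$ into a vector field along which the pooled features hardly move. The correction has small Gaussian divergence, so integration by parts along the new field still measures the correlation with the label. The details are in App. A.4.

Together with the second bound of Theorem 4.1(iii), this shows that $\mathbf H$ sets the threshold for such directions. It also yields the phenomenon that motivated GIH.

**Corollary 5.2 (Random planes).** *Consider the circles task on a uniformly random plane. With high probability:*

- *A network with coarse pooling has risk at least $1-o(1)$ for every weight decay, if $n\le D^{1+\varepsilon}$.*
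- *A ReLU MLP of depth $L\ge2$ and width at least $n$, with input $x/\sqrt D$ and weight decay $\eta_n$, has risk $o(1)$ if $n\ge D\log^3D$.*

**Corollary 5.3 (Frequencies).** *Take a cyclic signal of even length $D$, a backbone of stride one, and a moving average of window $D/2$. This pooling is coarse with $\gamma=1/5$. For odd $\omega\le D^{(1+\varepsilon)/2}$, the circles task on the Fourier plane of frequency $\omega$ has sample complexity $\widetilde\Theta(\omega^2)$, in the sense of Corollary 4.2.*

Some restriction is necessary past $n=D$, since two tasks on one direction can then behave differently.

**Proposition 5.4.** *Let $r=a=1$, let $P$ average disjoint pairs of adjacent pixels, and let $u=(e_1-e_2)/\sqrt2$. Then $\mathbf Hu=0$, and $u$ is an eigenvector of $\mathbf G$ with eigenvalue $\Theta(1/D)$. On the task $\operatorname{sgn}(u^\top x)$, every network has risk at least $1$. On the task $\operatorname{sgn}(|u^\top x|-1)$, weight decay $\eta_n$ gives risk $o(1)$ with high probability once $n\ge D\log^3D$.*

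In particular, the term $\beta$ cannot be removed from $\kappa_+$, and $\mathbf H$ cannot replace $\mathbf G$ in Theorem 4.1(ii) in general.

## 6 Conclusion and Future Work

For pooled networks trained to optimality with weight decay, the subspace in GIH has a precise description. Up to the sample size $1/\beta$, it is the eigenspace of the normalized initial geometry above a level of about $1/n$. A tuned network extracts what this subspace reveals about a low-dimensional task, and no weight decay extracts more. For coarse pooling and spread-out directions, the law continues to a superlinear sample size with the geometry of the linearized network.

Three questions remain open. The first is whether gradient descent in the feature-learning regime has the same threshold. The second is the largest $\varepsilon$ for which Theorem 5.1 holds. The third is how the law changes for correlated pixels, growing receptive fields and attention.

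## A Appendix

### A.1 Lemmas

Each pixel lies in at most $r$ patches, so each patch meets at most $r^2$ patches. More generally, suppose that centered random vectors $X_j$ depend on sets of pixels, each of which meets a bounded number of the others. Greedy coloring splits them into a bounded number of independent families. Hence
$$\Big\|\sum_jX_j\Big\|_2^2\le C\sum_j\|X_j\|_2^2,\qquad\Big\|\sum_jX_j\Big\|_4^2\le C\sum_j\|X_j\|_\infty^2.\tag{1}$$

We write $\xi\sim\mathcal N(0,I_r)$ for a patch. We write $\mathbf W_\ell$ for the matrix of backbone layer $\ell$ acting on all sites and channels, so that $|\mathbf W_\ell|\le C|\theta|$.

**Lemma A.1 (Sensitivity).**

*(a) Let $|\theta|\le\rho$ with $\rho\ge1$. The head is $\rho^{L-a}$-Lipschitz. Each channel $\phi_i$ is a difference of two convex $l_i$-Lipschitz functions, where $|l|\le C\rho^a$. In particular, $|\nabla\phi|\le C\rho^a$.*

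*(b) For every backbone and every $u\in\mathbb R^D$,*
$$|\mathbb E\,\partial_uz|^2\le\|\nabla\phi\|_2^2\,u^\top\mathbf Hu,\qquad\|\partial_uz-\mathbb E\,\partial_uz\|_2^2\le C\|\nabla\phi\|_2^2\,u^\top\mathbf Bu.$$

**Proof.** (a) The claim about the head is immediate. In the backbone, represent each unit as $g^+-g^-$ with both parts convex, and track the vector $l$ of their Lipschitz bounds. A linear layer multiplies $l$ by the matrix of absolute values of $\mathbf W_\ell$, whose operator norm is at most $|\mathbf W_\ell|$. The identity $\sigma(g^+-g^-)=\max(g^+,g^-)-g^-$ shows that ReLU preserves $l$. A skip adds bounds from an earlier layer. Induction finishes the proof.

(b) We have $\partial_uz_k=\sum_jP_{kj}\nabla\phi(M_jx)M_ju$. All patches have the same law, so the mean of this sum is $(\mathbb E\nabla\phi)(Au)_k$. By (1), its variance is at most $C\|\nabla\phi\|_2^2\sum_jP_{kj}^2|M_ju|^2$. Now sum over $k$. ∎

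For a finite set $\mathcal T$ of thresholds, let $\Psi(x)$ list $Ax$ together with the pooled ramps
$$\sum_jP_{kj}\,\sigma(x_{\pi_1(j)}-t),\qquad k\in[K],\ t\in\mathcal T.$$
A *shallow function* is one of the form $b_0+\sum_ia_i\sigma(w_i^\top\Psi+b_i)$, and its *weight* is $\sum_i|a_i||w_i|$.

**Lemma A.2 (Realization).** *If $c\ge a(2r+|\mathcal T|)$, then a shallow function with at most $n$ neurons and weight $\Gamma$ equals $f_\theta$ for some $\theta$ with $|\theta|^2\le C(1+|\mathcal T|)\Gamma^{2/L}$.*

**Proof.** Carry each of the features $\sigma(\pm\xi_i)$ and $\sigma(\xi_1-t)$ to the output along a chain of taps, with one weight $\pm1$ per layer. Use fresh channels in each layer, so that the skips do not affect them. After pooling, $\Psi$ is a linear image of $z$ with operator norm at most $\sqrt2$.

Put the neurons in the first layer of the head, scaled so that $|a_i|=|w_i|$. Pass the output through any further layers as the pair $(\sigma(t),\sigma(-t))$. The product of the $L$ layer norms is at most $C(1+|\mathcal T|)^{a/2}\Gamma$. Finally, multiply the layers by positive factors with product one so that their norms agree, and rescale the biases accordingly. This leaves the function unchanged. ∎

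The next construction combines random Fourier features (Rahimi & Recht, 2007) with integral representations in the manner of Barron (1993). As in Bubeck et al. (2020), a linear factor lets one neuron store many labels.

**Lemma A.3 (Memorization).** *With high probability, some network interpolates the sample and has $|\theta|^{2L}\lesssim n$. On this event, every trained network has $|\hat\theta|^{2L}\lesssim n$, for all $\eta>0$.*

**Proof.** Comparing objectives with an interpolant $\theta$ gives $|\hat\theta|^2\le|\theta|^2+1$, so the second claim follows from the first.

Put $m=\lceil\log^2D\rceil$, $\mathcal T=\{0,\frac1{2m},\dots,1\}$ and $\Psi_\mu=\Psi(x_\mu)$. By Lemma A.2, we need an interpolating shallow function with $n$ neurons and weight $\lesssim\sqrt n$. We call a quantity *negligible* if it is smaller than every power of $1/D$.

*Step 1: costs.* Work in $\mathbb R^n$ modulo constant vectors. The vectors $\pm(\sigma(w^\top\Psi_\mu+b))_\mu$ with $|w|\le1$ form a compact set, since we may take $|b|\le\max_\mu|\Psi_\mu|$. Define the *cost* as the gauge of their convex hull. It is convex and lower semicontinuous, so Jensen's inequality applies to it. By Carathéodory's theorem, a vector of cost $\Gamma$ is realized with $n$ neurons and weight at most $\Gamma$.

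Let $t_\mu$ be an affine function of $\Psi_\mu$ with slope of norm at most $\alpha$, and let $|t_\mu|\le T$. On $[-T,T]$, Taylor's formula reads
$$h(t)=h(-T)+h'(-T)\sigma(t+T)+\int_{-T}^Th''(s)\sigma(t-s)\,ds.$$
Thus $(\cos(t_\mu+\varphi))_\mu$ costs at most $\alpha(1+2T)$ for every phase $\varphi$.

Let $t'_\mu$ be a second affine function with slope at most $\alpha$ and $|t'_\mu|\le1$. Then
$$\operatorname{cost}\big((t'_\mu\cos(t_\mu+\varphi))_\mu\big)\le C\alpha(1+T).\tag{2}$$
To see this, extend the identity on $[-1,1]$ to an odd smooth function with compact support. This gives $t'=\int\chi(\omega)\sin(\omega t')\,d\omega$ with $\chi$ rapidly decaying. Now expand each product into sinusoids of $t_\mu\pm\omega t'_\mu$.

*Step 2: negligible errors can be removed.* The top eigenvalue of $\mathbf H$ is at least $1/D$. Hence some standard Gaussian coordinate of $x$ is a linear function of $Ax$ with slope at most $\sqrt D$. With probability at least $1-1/D$, its sample values are $1/(n^2D)$ apart. Piecewise linear interpolation along this coordinate fits any negligible residual at negligible cost.

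*Step 3: an approximate interpolant.* Suppose that $\zeta_\mu\in\mathbb R^m$ and $q_\mu$ are affine images of $\Psi_\mu$, with operator norms at most $\alpha$, and that
$$|\zeta_\mu|\lesssim1,\qquad|\zeta_\mu-\zeta_\nu|\ge1\ \ (\mu\ne\nu),\qquad0<|q_\mu|\le2|q_\nu|.\tag{3}$$
For $w\sim\mathcal N(0,\log^2D\cdot I_m)$, put
$$F_w(\mu)=\sum_\nu y_\nu\frac{q_\nu^\top q_\mu}{|q_\nu|^2}\cos\big(w^\top(\zeta_\mu-\zeta_\nu)\big)=(v_w^\top q_\mu)\cos(w^\top\zeta_\mu)+(v_w'^\top q_\mu)\sin(w^\top\zeta_\mu).$$
Here $v_w=\sum_\nu y_\nu\cos(w^\top\zeta_\nu)q_\nu/|q_\nu|^2$, and $v'_w$ is the same sum with sines.

For $\mu\ne\nu$, the cosine of $w^\top(\zeta_\mu-\zeta_\nu)$ has mean between $0$ and $e^{-\log^2D/2}$. So $\mathbb E_wF_w(\mu)-y_\mu$ is negligible. Since $|F_w|\le2n$, we may discard any set of $w$ of negligible probability. In particular, we may assume $|w|\lesssim1$. It remains to arrange (3) so that the mean cost of the remaining $F_w$ is $\lesssim\sqrt n$.

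Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf H$, and let $k_*$ maximize $k\lambda_k$. Since $\operatorname{tr}\mathbf H\ge1$, we have $k_*\lambda_{k_*}\ge1/(1+\log D)$.

*Step 4: the case $k_*\ge4m$.* Put $k=\lfloor k_*/2\rfloor$. In the span of the top $k_*$ eigenvectors, choose $m+k$ orthonormal vectors orthogonal to $U$. Let $\zeta\in\mathbb R^m$ and $q\in\mathbb R^k$ be the corresponding coordinates of $x$. They are standard Gaussian, and $\zeta,q,y$ are independent. They are linear images of $Ax$ with $\alpha=\lambda_{k_*}^{-1/2}\lesssim\sqrt k$.

If $n\le k/4$, the Gaussian matrix with rows $q_\mu$ has least singular value at least $\sqrt k/4$ with high probability. Linear interpolation then costs at most $4\alpha\sqrt{n/k}\lesssim\sqrt n$.

Suppose that $n>k/4$. Outside an event of negligible probability, (3) holds, all entries of the $q_\mu$ are at most $\log D$ in size, and
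$$k/2\le|q_\mu|^2\le2k,\qquad|q_\mu^\top q_\nu|\le\sqrt{2k}\log D\quad(\mu\ne\nu).$$
These conditions are invariant under sign changes of the $q_\mu$. Condition on $w$, the labels, the $\zeta_\mu$, and the $q_\mu$ up to sign. Apply Hoeffding's inequality to each coordinate of $v_w$ and to each $v_w^\top q_\mu$. Except with negligible probability,
$$|v_w|\le M,\qquad\max_\mu|v_w^\top q_\mu|\le M,\qquad\text{where }M=4\log^2D\sqrt{n/k}.$$
The same holds for $v'_w$. By Markov's inequality, with high probability over the sample these bounds fail only for a negligible set of $w$. Apply (2) with $t_\mu=w^\top\zeta_\mu$ and $t'_\mu=v_w^\top q_\mu/M$, and likewise for $v'_w$. This gives $\operatorname{cost}(F_w)\lesssim M\alpha\lesssim\sqrt n$.

*Step 5: the case $k_*<4m$.* Now $1\lesssim\lambda_1\le r\,s_1(P)^2$. Let $p$ be a top right singular vector of $P$. Then $|p_j|\le\sqrt\beta/s_1(P)\lesssim D^{-\gamma/2}$.

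Let $\psi:\mathbb R\to\mathbb R^m$ list the hat functions of height one on the intervals $[\frac{i-1}m,\frac im]$. Set $q\equiv1$ and
$$\zeta(x)=\sqrt m\sum_jp_j\big(\psi(x_{\pi_1(j)})-\mathbb E\psi\big).$$
Each hat is a combination of three ramps with coefficients $O(m)$, so $\alpha\lesssim1$. Hoeffding's inequality gives $|\zeta_\mu|\lesssim1$ except with negligible probability.

For the separation in (3), let $\Delta$ be the difference of two independent copies of $\psi(\xi_1)$. The hats have disjoint interiors of support and vanish when $\xi_1<0$. Hence for every $t\in\mathbb R^m$,
$$|t^\top\Delta|\le2\max_i|t_i|,\qquad\mathbb E(t^\top\Delta)^2\ge\mathbb E(t^\top\psi)^2\ge c_0|t|^2/m.$$
With $t\sim\mathcal N(0,I_m)$, we have
$$\mathbb P(|\zeta_\mu-\zeta_\nu|\le1)\le\sqrt e\ \mathbb Ee^{-|\zeta_\mu-\zeta_\nu|^2/2}=\sqrt e\ \mathbb E_t\prod_j\mathbb E_\Delta\cos(\sqrt m\,p_jt^\top\Delta).$$
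Each factor lies in $[0,1]$. Except with negligible probability, $\max_i|t_i|\le\log D$, and then all arguments of the cosines are at most $1$ in size. The bound $\cos s\le1-s^2/4$ makes the product at most $e^{-c_0|t|^2}$. Its mean $(1+2c_0)^{-m/2}$ is negligible, and a union bound gives (3).

Finally,
$$\mathbb E_w(v_w^2+v_w'^2)=\sum_{\mu,\nu}y_\mu y_\nu\,\mathbb E_w\cos\big(w^\top(\zeta_\mu-\zeta_\nu)\big)\le n+1.$$
By Step 1, each of the two sinusoids in $F_w$ costs $\lesssim1$. So the mean cost of $F_w$ is $\lesssim\sqrt n$. ∎

The next proof adapts the layer peeling of Neyshabur et al. (2015) and Golowich et al. (2018). We center the pooled features, because their mean can be much larger than their fluctuations.

**Lemma A.4 (Generalization).** *Let $\theta_0$ be deterministic, with $\eta_n|\theta_0|^2\to0$ and $\|f_{\theta_0}\|_4$ bounded. With high probability, every network trained with weight decay $\eta_n$ has $R(\hat\theta)\le\|y-f_{\theta_0}\|_2^2+o(1)$.*

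**Proof.** We first show that for $\rho\ge1$,
$$\mathbb E\sup_{|\theta|\le\rho}\Big|R(\theta)-\frac1n\sum_\mu(y_\mu-\bar f_\theta(x_\mu))^2\Big|\le C\rho^L\sqrt{\frac{\log D}n}.\tag{4}$$
Let $\epsilon_i$ be independent uniform signs. We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). It states that applying 1-Lipschitz functions vanishing at zero to the coordinates $t_i$ increases the $L^1$ or $L^2$ norm of $\sup_t|\sum_i\epsilon_it_i|$ by at most a factor of two.

*One layer.* For coefficients $p_i$ and a class of tuples of vectors $(h_i)$, put
$$\mathfrak R=\Big\|\sup_h\Big|\sum_i\epsilon_ip_ih_i\Big|\Big\|_2,\qquad\mathfrak M=\sup_h\max_i|h_i|.$$
Consider the class of tuples $\sigma(Wh_i+b)-\sigma(b)$, with $|W|\le1$ and arbitrary $b$. Its quantities satisfy
$$\mathfrak M'\le\mathfrak M,\qquad\mathfrak R'\le2\mathfrak R+3|p|\mathfrak M.\tag{5}$$
Indeed, by homogeneity and $|W|\le1$, the supremum is bounded by that for a single row of norm one. For such a row we may take $|b|\le\mathfrak M$, since larger biases give no new functions. Contraction then gives (5).

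*The backbone.* Center each layer at its value on the zero patch, and iterate (5). Skips only add earlier terms. For any patches $\xi_i$, the class $\phi(\xi_i)-\phi(0)$ therefore has $\mathfrak R\le C\rho^a|p|\max_i|\xi_i|$.

Put $z^\circ=z-\mathbb Ez$ and fix $k$. Split the patches into a bounded number of families of disjoint patches. Within a family, the $M_jx_\mu$ are independent, so we may symmetrize with new signs indexed by $(\mu,j)$. Since $\mathbb E\max_{\mu,j}|M_jx_\mu|^2\le C\log D$, we obtain
$$\mathbb E\sup_\theta\Big|\sum_\mu\epsilon_\mu z_k^\circ(x_\mu)\Big|^2\le C\rho^{2a}\,n\log D\sum_jP_{kj}^2.$$
Summing over $k$ gives $\mathbb E\,\mathfrak R^2\le C\rho^{2a}n\log D$ for the class $(z^\circ(x_\mu))_\mu$, with all $p_\mu=1$.

The same bound for one sample gives $\mathbb E\sup_\theta|z^\circ(x)|^2\le C\rho^{2a}\log D$. The function $\sup_\theta|z^\circ(x)|$ is $C\rho^a$-Lipschitz. Gaussian concentration thus gives $\mathbb E\,\mathfrak M^2\le C\rho^{2a}\log D$.

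*The head.* Center each layer at its value on $\mathbb Ez$, and iterate (5) again. Clipping is one more layer, namely $-1+\sigma(t+1)-\sigma(t-1)$. The clipped value at the center lies in $[-1,1]$ and contributes at most $\sqrt n$. Symmetrization and contraction for the loss now give (4).

*Conclusion.* Comparison with the zero network gives $|\hat\theta|^2\le2/\eta_n$. At this radius, the right side of (4) is $O(1/\sqrt{\log D})$. Clipping does not increase the training loss. The training loss of $\hat\theta$ exceeds that of $\theta_0$ by at most $\eta_n(|\theta_0|^2+1)=o(1)$. Chebyshev's inequality for the training loss of $\theta_0$ finishes the proof. ∎

For a vector field $X$ on $\mathbb R^D$, let $\delta X=x^\top X-\operatorname{div}X$ be its Gaussian divergence. We use two standard facts (Nualart, 2006, Section 1.3):
$$\mathbb E[\partial_XF]=\mathbb E[F\,\delta X],\qquad\|\delta X\|_2^2\le\|X\|_2^2+\|\nabla X\|_2^2.\tag{6}$$
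The field below is modeled on the covering vector fields of Malliavin calculus. We use the mean of the Malliavin matrix in place of the matrix itself.

**Lemma A.5 (A field that nearly preserves the pooled features).** *Assume coarse pooling. Let $|\theta|\le\rho$ with $\rho\ge1$, and let $\max_i|v_i|\le\log D/\sqrt D$. There is a smooth field $X$, bounded together with its first derivatives, such that uniformly in $\theta$ and $v$,*
$$\|X\|_2+\|\delta X\|_2=o(1),\qquad\|\partial_{v+X}z\|_2^2\lesssim\rho^{2a}\big(v^\top\mathbf Hv+D^{-1-2\varepsilon}\big).$$

**Proof.** Divide $\phi$ by $C\rho^a$, so that $|l|\le1/2$ in Lemma A.1(a) and $|\nabla\phi|\le1$. Put $t=D^{-1/(72r)}$ and $\tau=D^{-1/3}$.

*Step 1: smoothing.* Let $\xi_t=\xi\cos t+\xi'\sin t$, where $\xi'$ is an independent copy of $\xi$. Put $\tilde\phi(\xi)=\mathbb E_{\xi'}\phi(\xi_t)$. Then
$$|\nabla\tilde\phi|\le1,\qquad|\nabla^2\tilde\phi|\le C/t,\qquad\|\nabla\phi-\nabla\tilde\phi\|_2^2\le Ct.\tag{7}$$
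The first bound is clear, and the second follows by integration by parts in $\xi'$.

For the third, we use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $h$ be smooth, convex and 1-Lipschitz. Since $\xi_s$ and $\frac d{ds}\xi_s$ are independent standard Gaussians,
$$\mathbb E|\nabla h(\xi_t)-\nabla h(\xi)|\le t\,\mathbb E|\nabla^2h|\le t\,\mathbb E\operatorname{tr}\nabla^2h=t\,\mathbb E[\xi^\top\nabla h]\le t\sqrt r.$$
So the mean square of this difference is at most $2t\sqrt r$. Mollification removes the smoothness assumption. Apply this to the convex parts of all channels, and use $\nabla\tilde\phi=\cos t\;\mathbb E_{\xi'}\nabla\phi(\xi_t)$.

Let $\tilde z$ be the pooled features of $\tilde\phi$, and put $J=\nabla z$ and $\tilde J=\nabla\tilde z$. Their columns $J_i,\tilde J_i$ have norm at most $r\sqrt\beta\le C/\sqrt D$. Column $i$ depends only on the pixels that share a patch with $i$, so (1) applies to sums over columns.

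Each column involves at most $r$ patches. Hence any pooling matrix $P'$ and patch map $\phi'$ give features $z'$ with
$$\|\nabla z'\|_2^2\le r|P'|^2\|\nabla\phi'\|_2^2.\tag{8}$$
In particular, $\|J-\tilde J\|_2^2\le Ct$.

*Step 2: few directions carry the Jacobian.* Let $\Sigma=\mathbb E\tilde J\tilde J^\top$. We claim that
$$\sum_i\min(\lambda_i(\Sigma),\tau)\le CD^{-2\varepsilon}.\tag{9}$$
Let $E_1$ be spanned by the top $\lfloor D^{1/4}\rfloor$ left singular vectors of $P$. Let $E_2\subseteq\mathbb R^c$ be spanned by the Hermite coefficients of $\phi$ of degree at most $m=\lceil t^{-3}\rceil$. Then $\dim E_2\le(m+1)^r\le CD^{1/24}$.

Smoothing multiplies the Hermite component of degree $j$ by $\cos^jt$, and $\cos^{2m}t\le e^{-1/t}$. By (8) and coarseness, the trace of $\Sigma$ on the orthogonal complement of $E_1\otimes E_2$ is at most $C(D^{-\gamma}+e^{-1/t})$. The left side of (9) exceeds this trace by at most $\tau\dim(E_1\otimes E_2)\le CD^{-1/24}$. This proves (9).

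*Step 3: the field.* Define
$$Y=\tilde Jv-\mathbb E\tilde Jv,\qquad Q=(\Sigma+\tau I)^{-1},\qquad X=-\tilde J^\top QY.$$
Apply (1) to $Y$, to its linear functionals, and to $Z=J\tilde J^\top-\mathbb EJ\tilde J^\top$. This gives
$$\operatorname{Cov}Y\preceq\frac{C\log^2D}D\,\Sigma,\qquad\|Y\|_4\lesssim D^{-1/2},\qquad\|Z\|_4\le CD^{-1/2}.\tag{10}$$
Since $|\tilde J|\le C$, we get $\|X\|_2\lesssim1/(\tau\sqrt D)$. Next,
$$\partial_{i'}X_i=-(\partial_{i'}\tilde J_i)^\top QY-\tilde J_i^\top Q\,\partial_{i'}Y.$$
By (7), $|\partial_{i'}\tilde J_i|\le C/(t\sqrt D)$, and for each $i'$ this vanishes for all but boundedly many $i$. Hence $|\partial_{i'}Y|\lesssim1/(tD)$. Summing squares gives $\|\nabla X\|_2\lesssim1/(t\tau\sqrt D)$. As $t\tau\sqrt D\ge D^{1/8}$, the first claim follows from (6).

*Step 4: the motion of the features.* Put $S=\mathbb E[(J-\tilde J)\tilde J^\top]$, so that $J\tilde J^\top=\Sigma+S+Z$. Then
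$$J(v+X)=\mathbb EJv+(Jv-\mathbb EJv-Y)+\tau QY-SQY-ZQY.$$
We bound the mean squares of the five terms.

1. The first is at most $v^\top\mathbf Hv$, by Lemma A.1(b).
2. The second is $\lesssim\|J-\tilde J\|_2^2/D\lesssim t/D$, by (1).
3. The third is $\lesssim D^{-1}\operatorname{tr}(\tau^2Q\Sigma Q)\lesssim D^{-1-2\varepsilon}$, by (10) and (9).
4. For the fourth, apply Cauchy–Schwarz to each row of $S$. This gives $S=S'\Sigma^{1/2}$ with $|S'|\le\|J-\tilde J\|_2$. Since $\Sigma^{1/2}Q\Sigma^{1/2}\preceq I$, (10) bounds this term by $\lesssim|S'|^2/D\lesssim t/D$.
5. The fifth is at most $\tau^{-2}\|Z\|_4^2\|Y\|_4^2\lesssim D^{-4/3}$.

Since $t\le D^{-2\varepsilon}$, the second claim follows. ∎

### A.2 Proof for Theorem 3.1

*The head.* Let $w$ be an isotropic centered Gaussian vector, and let $h\ne0$. The symmetry $w\mapsto-w$ gives
$$\mathbb E\big[\mathbf 1_{w^\top h>0}(w^\top v)^2\big]=\tfrac12\mathbb E(w^\top v)^2.$$
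Also, a Lipschitz map has zero derivative almost everywhere on its zero set. Applying these facts layer by layer shows that $u^\top\mathbf G_{\mathcal F}u$ equals $\mathbb E_{\theta,x}|\partial_uz|^2$ times a positive factor independent of $u$. Since $\operatorname{tr}(\mathbf H+\mathbf B)=2r$, it suffices to compare the latter with $u^\top(\mathbf H+\mathbf B)u$.

*Upper bound.* At initialization, $\mathbb E|\mathbf W_\ell v|^2\le C|v|^2$ for every fixed $v$. Induction gives $\mathbb E_\theta\|\nabla\phi\|_2^2\le C$, and Lemma A.1(b) applies.

*Lower bound.* Since $\sigma(t)=t/2+|t|/2$, the layer $h^\ell$ is the sum of $\frac12\mathbf W_\ell h^{\ell-1}$ and a term that is even in the weights of layer $\ell$. Odd and even functions of these weights are orthogonal. So dropping the even term, successively for $\ell=a,\dots,2$, can only decrease $\mathbb E|\partial_uz|^2$.

What remains is a sum over chains of taps, and the weight products of distinct chains are uncorrelated. Therefore
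$$\mathbb E|\partial_uz|^2\ge c_0\sum_{i,k}\mathbb E_{w,x}\Big(\sum_jP_{kj}\,\mathbf 1_{w^\top x_{ij}>0}\;w^\top u_{ij}\Big)^2.$$
Here $i$ ranges over the first-layer sites reached from the output, and $w$ is a standard Gaussian filter. The vectors $x_{ij}$ and $u_{ij}$ list the entries read by site $i$ in patch $j$.

Expand the inner sum in Hermite polynomials of $x$. Its component of degree zero contributes $\frac14|\sum_jP_{kj}u_{ij}|^2$. With $p_j=P_{kj}w^\top u_{ij}$, its component of degree one is
$$\frac1{\sqrt{2\pi}\,|w|}\sum_sw_s\sum_jp_j(x_{ij})_s.$$
By injectivity, each sum over $j$ has $L^2$ norm $|p|$. On the open cone
$$\mathcal C=\Big\{w:\ |w_1|-\sum_{s>1}|w_s|>|w|/2\Big\},$$
this component thus has mean square at least $|p|^2/(8\pi)$. Since $\mathbb E[ww^\top\mathbf 1_{\mathcal C}]\succ0$, it contributes at least $c_0\sum_jP_{kj}^2|u_{ij}|^2$.

The sites $i$ together read the whole patch. Summing the two contributions over $i$ and $k$ gives $c_0u^\top(\mathbf H+\mathbf B)u$.

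With identity activations, $\partial_uz$ does not depend on $x$. The same two arguments then leave only the terms in $\mathbf H$. ∎

### A.3 Proof for Theorem 4.1

**(i)** Put $\rho=\max(1,|\hat\theta|)$. Lemma A.1 gives $\|\partial_uf_{\hat\theta}\|_2^2\le C\rho^{2L}u^\top(\mathbf H+\mathbf B)u$ for all $u$. Now apply Lemma A.3 and Theorem 3.1.

**(ii)** Let $\Pi=\Pi_{\mathbf G}(\kappa_-)$, and let $V$ be the range of $(I-\Pi)U$. Then $\dim V\le d$, and $v^\top\mathbf Gv\le\kappa_-$ for unit $v\in V$. Let $\tilde f$ be the conditional expectation of $\bar f_{\hat\theta}$ given the projection $x_{V^\perp}$. The Gaussian Poincaré inequality on $V$, together with (i), gives
$$\|\bar f_{\hat\theta}-\tilde f\|_2^2\le d\,\kappa_-\,n\log^CD=d/\log D.$$

In the decomposition $U^\top x=U^\top\Pi x+U^\top(I-\Pi)x$, the second term depends only on $x_V$. Moreover, $\Pi x$ is a function of $x_{V^\perp}$. Hence $\mathbb E[y\mid x_{V^\perp}]=\mathbb E[y\mid\Pi x]$, and
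$$\|y-\tilde f\|_2^2=R_{\mathbf G}(\kappa_-)+\|\tilde f-\mathbb E[y\mid\Pi x]\|_2^2.$$
All these functions are bounded by one. So replacing $\tilde f$ by $\bar f_{\hat\theta}$ changes each side by $o(1)$.

**(iii)** Let $\kappa=\kappa_+$, $\Pi=\Pi_{\mathbf G}(\kappa)$ and $w_i=\Pi u_i$. Put $\mathbf H_\beta=\mathbf H+r\beta I$. By Theorem 3.1, $\kappa w_iw_i^\top\preceq\mathbf G\preceq C\mathbf H_\beta$, so $w_i^\top\mathbf H_\beta^{-1}w_i\le C/\kappa$. The vectors $\alpha_i=A\mathbf H_\beta^{-1}w_i$ then satisfy
$$|\alpha_i|^2\le C/\kappa,\qquad|w_i-A^\top\alpha_i|^2\le C\beta/\kappa=o(1).\tag{11}$$
For the second bound of (iii), take instead $\kappa=\log^3D/n$ and $\Pi=\Pi_{\mathbf H}(\kappa)$. Then $w_i=A^\top\alpha_i$ exactly for some $\alpha_i$ with $|\alpha_i|^2\le1/\kappa$. The rest of the proof covers both cases.

Fix $\epsilon_0>0$. Finite two-layer ReLU networks that are bounded are dense in $L^2$ of any probability measure on $\mathbb R^d$. This is the theorem of Hornik (1991) for the bounded activation $\sigma(t)-\sigma(t-1)$. Choose such a network $g_0$ within $\epsilon_0$ of $g$ for the Gaussian measure.

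The function $\mathbb E[g_0(U^\top x)\mid\Pi x]$ is within $\epsilon_0$ of $\mathbb E[y\mid\Pi x]$. It is an average of shifted copies $g_0(U^\top\Pi x+s)$. Sampling $\lceil\|g_0\|_2^2/\epsilon_0^2\rceil$ shifts gives a two-layer network $g_1$ with
$$\|g_1(U^\top\Pi x)-\mathbb E[y\mid\Pi x]\|_2\le2\epsilon_0.$$
Its width, weight and supremum are bounded in terms of $g$ and $\epsilon_0$.

Put $f_0(x)=g_1(\alpha_1^\top Ax,\dots,\alpha_d^\top Ax)$. By (11), it is within $2\epsilon_0+o(1)$ of $\mathbb E[y\mid\Pi x]$. It is a bounded shallow function of weight $O(\kappa^{-1/2})$. Lemma A.2 with $\mathcal T=\emptyset$ realizes it with
$$\eta_n|\theta_0|^2=O\Big(\big(\log^2D/(n\kappa)\big)^{1/L}\Big)\to0.$$
Apply Lemma A.4, and let $\epsilon_0$ tend to zero sufficiently slowly. ∎

### A.4 Proof for Theorem 5.1

Work on the event of Lemma A.3. Write $\bar f=\bar f_{\hat\theta}$ and $s=U^\top x$. Since
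$$R(\hat\theta)\ge\operatorname{Var}(y)-2\,\mathbb E\big[\bar f\,(g(s)-\mathbb Eg)\big],$$
it suffices to show that the last expectation tends to zero.

As $|\bar f|\le1$, we may approximate $g-\mathbb Eg$ in $L^2$ by a fixed polynomial of mean zero. By the Hermite recursion, such a polynomial is a finite sum of terms $s_ih(s)-\partial_ih(s)$ with $h$ a polynomial. We treat one term.

Let $X$ be the field of Lemma A.5 for $\hat\theta$ and $v_i$, and put $X'=v_i-u_i+X$. Then $\|X'\|_2+\|\delta X'\|_2=o(1)$. Apply (6) to the function $\bar fh$ and the field $u_i+X'=v_i+X$:
$$\mathbb E\big[\bar f(s_ih-\partial_ih)\big]=\mathbb E\big[h\,\partial_{v_i+X}\bar f\big]+\mathbb E\big[\bar f\,\partial_{X'}h\big]-\mathbb E\big[\bar fh\,\delta X'\big].$$
The last two terms are $o(1)$ by Cauchy–Schwarz. For the first, Lemmas A.1(a), A.3 and A.5 give
$$\|\partial_{v_i+X}\bar f\|_2^2\lesssim n\big(v_i^\top\mathbf Hv_i+D^{-1-2\varepsilon}\big).$$
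Since $n\le D^{1+\varepsilon}$, this norm tends to zero when the constant $C$ in the theorem is large enough. All bounds are uniform over the trained networks. ∎

### A.5 Proofs for the corollaries of Section 5 and Proposition 5.4

**Corollary 5.2.** Put $\kappa=1/(n\log^CD)$, $\Pi=\Pi_{\mathbf H}(\kappa)$ and $v_i=(I-\Pi)u_i$. By coarseness, $A$ is within squared Frobenius distance $rD^{-\gamma}$ of a matrix of rank at most $rD^{1/4}$. Hence
$$\operatorname{rank}\Pi\le rD^{1/4}+rD^{-\gamma}/\kappa=o(D).$$
For a uniform unit vector $u_i$, this gives $|u_i-v_i|\to0$ in probability. Each coordinate of $v_i$ is the inner product of $u_i$ with a fixed vector of norm at most one. So with high probability all coordinates are at most $\log D/\sqrt D$ in size. Finally, $v_i^\top\mathbf Hv_i\le\kappa$. Theorem 5.1 applies, and $\operatorname{Var}(y)=1$.

The MLP corresponds to $a=0$, $r=1$, $\phi(\xi)=\xi$ and $P=I/\sqrt D$, so that $\mathbf H=I/D$. Lemma A.2 with $\mathcal T=\emptyset$, Lemma A.4 and the second bound of Theorem 4.1(iii) hold for it with the same proofs. For $n\ge D\log^3D$, the visible risk in that bound is zero. ∎

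**Corollary 5.3.** Here $P$ is circulant, with $D/2$ entries equal to $\sqrt2/D$ in each row. Thus $\beta=1/D$. Since $P$ commutes with shifts, $\mathbf H=rP^\top P$. At frequency $0<\omega\le D/2$, the eigenvalue of $P^\top P$ is
$$\frac{2\sin^2(\pi\omega/2)}{D^2\sin^2(\pi\omega/D)}.$$
This is $\Theta(\omega^{-2})$ for odd $\omega$ and zero for even $\omega$. The tail in the definition of coarseness is therefore $O(D^{-1/4})$. Real unit Fourier vectors have entries at most $\sqrt{2/D}$ in size. Theorem 5.1 gives the lower bound, and the second bound of Theorem 4.1(iii) gives the upper bound. ∎

**Proposition 5.4.** The nonzero entries of $P$ equal $D^{-1/2}$, so $Au=0$ and $\mathbf B=I/D$. Every network is invariant under swapping $x_1$ and $x_2$. The vector $u$ spans the $-1$ eigenspace of this swap, so it is an eigenvector of $\mathbf G$. Theorem 3.1 gives its eigenvalue.

The swap reverses the first label. Hence $\mathbb E[y\bar f_\theta]=0$ and $R(\theta)\ge1$.

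The second label is a function of $(x_1+x_2,\ x_1^2+x_2^2)$. Approximate it in $L^2$, to any fixed accuracy, by a bounded two-layer ReLU network of these two variables. That network is Lipschitz, so we may then replace the square by a finite combination of ramps and a constant that is sufficiently close to it in Gaussian $L^2$.

The result is a bounded shallow function with $|\mathcal T|=O(1)$ and weight $O(\sqrt D)$. For $n\ge D\log^3D$, Lemma A.2 gives $\eta_n|\theta_0|^2\to0$. Lemma A.4 completes the proof. ∎

### A.6 Limitations

Our results concern near-global minimizers of the regularized loss. We do not prove that gradient descent finds them, and we make no claim about the geometry along a training trajectory. The lower bounds are for the square loss. They do not exclude a predictor of vanishing magnitude whose sign is informative.

The inputs are isotropic Gaussian, and the depth and receptive field are fixed. The model has one pooling stage and needs a hidden layer in the head. It excludes pooling inside the backbone, normalization layers, zero padding and attention. The results are asymptotic, and we have not optimized the logarithmic factors or the exponent $\varepsilon$.
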